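\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gen}{\mathcal L}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MF}[1]{\mathrm{MF}#1}
\newcommand{\jq}{\langle q\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Interference Queueing Networks:\\
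The Heavy-Traffic Delay Constant in the Symmetric Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite symmetric network of $n$ queues with Poisson arrivals of
rate $\lambda$ and exponential file sizes, in which each service rate decreases
with the interference from the non-empty queues. Its stability threshold is the
full-buffer rate $\mu^*$, so idle periods add no capacity. We ask how much delay
they save as $\lambda\uparrow\mu^*$. Let $P_{ij}$ be the relative gain in rate at
queue $i$ when queue $j$ alone is empty, let $R=\theta_1>\theta_2\geq\dots\geq
\theta_n$ be the eigenvalues of $P$, and let $R'$ be the spectral radius of $P$
with one queue deleted. We prove that the ratio of the true mean delay to the
full-buffer mean delay converges to
$\frac1n\bigl(1+\sum_{k\geq2}\frac{1-R}{1-\theta_k}\bigr)>0$ if $R'<1$, and to
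$0$ if $R'\geq1$. At $\lambda=\mu^*$ the network is positive recurrent if $R'>1$,
and is not if $R'<1$. For Shannon rates, we deduce that the replica mean-field
approximation of Sarotte, Soprano-Loto and Baccelli overestimates both the mean
delay and the busy probability when $\lambda$ is close to $\mu^*$. If in addition
all pairs of links interfere equally, it bounds the mean delay from above at every
load, and is within $4\%$ of it at unit signal-to-noise ratio.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

The purpose of this paper is to compute the mean delay of a heavily loaded
wireless network whose transmitters fall silent when they have nothing to send.
The model is that of Sarotte, Soprano-Loto and Baccelli \cite{SSB}. Identical
links are placed on a ring. Each receives files at rate $\lambda$ and transmits
them at the Shannon rate allowed by the links that are currently active.

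It is proved in \cite{SSB} that the network is stable below the rate $\mu^*$
obtained when all links are active, and unstable above it. The full-buffer model,
which ignores idle periods, therefore predicts the threshold correctly. One might
expect it to predict the delay correctly near the threshold as well, since idle
periods should be rare there. However, the spare capacity $\mu^*-\lambda$ is also
small, and the service gained from idle neighbours may be comparable to it or much
larger.

This leads to the following questions. What fraction of the full-buffer delay
remains as $\lambda\uparrow\mu^*$? How does this fraction depend on the geometry?
Does either of the two mean-field approximations of \cite{SSB} predict it?

\subsection{Related Work}

The network is a system of coupled processors. Two such processors can be treated
by boundary value methods \cite{FI}, and their heavy-traffic behaviour is studied
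in \cite{KM}. Closed-form mean delays are classical for symmetric systems of two
queues \cite{KMM,SS}. For more queues, the results we know of are bounds and
approximations \cite{BBHP}, or asymptotics in which a single primary queue is
critically loaded \cite{MB}. In \cite{SSB}, the true system is compared with the
two approximations by simulation, and its busy probability is conjectured to lie
between theirs. Error bounds are left open, as is the case $\lambda=\mu^*$ for more
than two queues.

We start from the drift method, which sets the stationary drift of quadratic
functions to zero. Maguluri and Srikant \cite{MS}, and Hurtado-Lange and Maguluri
\cite{HM}, used it to obtain exact heavy-traffic means for MaxWeight scheduling
with several bottlenecks. These are the results closest to ours. They rely on a
state space collapse produced by the scheduler, and do not cover coupled
processors. Rate conservation identities are used for a different interference
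model in \cite{SBF}.

When $R<1$, the natural diffusion approximation of our network is a
Harrison--Reiman reflected Brownian motion \cite{HR} with reflection matrix
$\Id-P$, and a quadratic test function suggests our formula. The difficulty is
that, when several queues are empty, the service rates are not described by $P$.
For semimartingale reflected Brownian motions, Reiman and Williams \cite{RW}
showed that intersections of faces are negligible. Lemma~\ref{lem:liouville} plays
this role for the queues themselves. When $R\geq1$, the matrix $\Id-P$ is not
completely-$\mathcal S$ and the semimartingale theory does not apply. Atar and
Budhiraja \cite{AB} proved a diffusion limit for two queues with $R>1$.

Our proof uses no diffusion limit. It borrows the induced chains of \cite{FMM} and,
in the spirit of \cite{VW}, homogeneous test functions.

\subsection{Contributions}

Our main result is the limit $\Gamma$ of the ratio between the true and the
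full-buffer mean delay. It holds for each fixed finite connected network in which
any two links can be exchanged by a symmetry, and for each positive, strictly
decreasing rate function. The interference may be arbitrarily strong. The limit
depends only on the rates seen when at most one queue is empty.

The formula has a threshold. It remains valid beyond $R=1$, and reaches zero when
the spectral radius $R'$ of the network with one queue deleted reaches one. We show
that the same threshold decides positive recurrence at $\lambda=\mu^*$, apart from
the case $R'=1$, which we leave open. Both sides of the threshold occur for five
Shannon links on a ring.

For Shannon rates, we then compare $\Gamma$ with the mean-field predictions. The
first approximation always gives a strictly larger constant, and can be wrong by an
arbitrarily large factor. The second gives a strictly smaller constant whenever
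$\Gamma>0$. We also prove the upper half of the conjecture of \cite{SSB} for
$\lambda$ near $\mu^*$. Finally, when all pairs of links interfere equally, we
obtain two-sided bounds on the delay at every load.

The main step concerns the states with several empty queues. We show that their
contribution to the drift identities is carried, in the limit, by invariant
measures of critically loaded subnetworks. This contribution always has a definite
sign, and it vanishes when $R'<1$. These two facts determine $\Gamma$.

\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the model, the gain matrix and the two
approximations. Section~\ref{sec:results} states the results, and
Section~\ref{sec:proofs} proves them in the same order.
Section~\ref{sec:open} lists what remains open. The appendix contains the proof of
Lemma~\ref{lem:liouville}.

\section{Setting, notation, and assumptions}\label{sec:setting}

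\subsection{Description of the system}

Let $V$ be a set of $n\geq2$ queues, with a tagged queue $o\in V$. Interference is
described by weights $l_{ij}=l_{ji}\geq0$, with $l_{ii}=0$, and by a rate function
$g$. The following assumptions hold throughout.
\begin{itemize}
\item \textbf{Connectivity.} The graph on $V$ with edges $\{i,j\}$ such that
$l_{ij}>0$ is connected.
\item \textbf{Symmetry.} Any two queues are exchanged by some permutation of $V$
that preserves the weights.
\item \textbf{Monotonicity.} The function $g:[0,\infty)\to(0,\infty)$ is strictly
decreasing.
\end{itemize}
The ring of \cite{SSB} satisfies the symmetry assumption through the reflections
$k\mapsto i+j-k$. So does a discrete torus of any dimension with weights depending
on the distance. By \emph{Shannon rates} we mean
\begin{equation}\label{eq:shannon}
g(x)=\log_2\Bigl(1+\frac{S}{1+x}\Bigr),\qquad S>0.
\end{equation}
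The normalization of \cite{SSB} is $S=1$. The bandwidth and the mean file size only
fix the unit of time.

For $q\in\N^V$, where $\N=\{0,1,\dots\}$, the interference and the departure rate
at queue $i$ are
\[
I_i(q)=\sum_j l_{ij}\one_{\{q_j>0\}},\qquad
d_i(q)=g(I_i(q))\one_{\{q_i>0\}}.
\]
The queue lengths form the Markov chain with generator
\begin{equation}\label{eq:gen}
\Gen_\lambda f(q)=\sum_i\lambda\bigl(f(q+e_i)-f(q)\bigr)
+\sum_i d_i(q)\bigl(f(q-e_i)-f(q)\bigr).
\end{equation}
Put $\xi=\sum_jl_{oj}$ and $\mu^*=g(\xi)$. We use the monotone coupling of
\cite[Lemma A.3]{SSB}, whose proof needs only that $g$ is non-increasing. It shows
that the chain is stochastically increasing in $\lambda$, and is dominated by $n$
independent $M/M/1$ queues with service rate $\mu^*$. For $0<\lambda<\mu^*$ it
therefore has a unique stationary law $\pi_\lambda$, with moments of all orders.

\subsection{The gain matrix}

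\begin{definition}
The \emph{gain matrix} is
\[
P_{ij}=\frac{g(\xi-l_{ij})}{g(\xi)}-1,\qquad i,j\in V.
\]
Its common row sum is $R$, and its eigenvalues are
$R=\theta_1>\theta_2\geq\dots\geq\theta_n$. For $B\subset V$, $P_B$ is the
principal submatrix indexed by $B$. We set $P'=P_{V\setminus\{o\}}$ and
$p=(P_{oj})_{j\neq o}$, and we write $R'$ for the spectral radius of $P'$.
\end{definition}

The matrix $P$ is symmetric, non-negative and irreducible, with zero diagonal. By
symmetry, $R'$ does not depend on $o$. Interlacing and the Perron--Frobenius
theorem give $\theta_2\leq R'<R$.

\subsection{The mean-field approximations}

In stationarity, both approximations of \cite{SSB} are $M/M/1$ queues. Let
\[
\varphi_1(\rho)=\rho\,g(\xi\rho),\qquad
\varphi_2(\rho)=\rho\,\E\Bigl[g\Bigl(\sum_jl_{oj}\eta_j\Bigr)\Bigr],
\]
where the $\eta_j$ are independent Bernoulli variables of mean $\rho$. For $k=1,2$
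and $0<\lambda<\mu^*$, the load $\rho_k$ of Mean-Field $k$ is the smallest solution
of $\varphi_k(\rho)=\lambda$ in $[0,1]$. Its mean delay is
\[
D^{\MF k}(\lambda)=\frac{\rho_k}{\lambda(1-\rho_k)}.
\]

Mean-Field 1 arises as the limit of the $K$-replica system. In our notation, this
is the network on $V\times\{1,\dots,K\}$ with weight $l_{ij}/K$ between $(i,k)$ and
$(j,k')$. It satisfies our three assumptions, with the same $\xi$ and $\mu^*$.

\subsection{Notation}

\begin{itemize}
\item From now on $\Prob$ and $\E$ refer to $\pi_\lambda$. We write
$\delta=\mu^*-\lambda$, $m=\E[q_o]$ and $u=\Prob(q_o=0)$.
\item By Little's law, the mean delay is $D(\lambda)=m/\lambda$. The full-buffer
mean delay is $1/\delta$.
\item $\partial$ is the set of states with at least one empty queue, and
$\partial_2$ is the set of states with at least two.
\item For a measure $\nu$, $\nu(f)=\int f\,d\nu$ and $\nu(f;E)=\int_Ef\,d\nu$.
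\item The positive constants $c$ and $C$ may change from line to line. They never
depend on $\lambda$.
\end{itemize}

\section{Main Results}\label{sec:results}

\subsection{Heavy-traffic delay}

We first give the fraction of the full-buffer delay that remains at the threshold.

\begin{theorem}[Heavy-traffic delay]\label{thm:delay}
The limit $\Gamma=\lim_{\lambda\uparrow\mu^*}(\mu^*-\lambda)D(\lambda)$ exists. If
$R'<1$, then
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1n\Bigl(1+\sum_{k=2}^n\frac{1-R}{1-\theta_k}\Bigr)
=\frac1{1+p^{\top}(\Id-P')^{-1}\one}\in(0,1).
\end{equation}
If $R'\geq1$, then $\Gamma=0$.
\end{theorem}

On a ring, the eigenvalues are the numbers $\sum_jP_{0j}\cos(2\pi jk/n)$,
$0\leq k<n$, so the formula is explicit. It says that the whole network holds, on
average, as many files as $n\Gamma$ full-buffer queues. This number is close to $n$
for weak interference. It equals $1$ when $R=1$, as if all the servers were pooled,
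and it equals $0$ when $R'=1$.

\begin{remark}
For $R<1$, we have $\Gamma=(1-R)\sum_{k\geq0}(P^k)_{oo}$. This is the probability
that the killed random walk with kernel $P$ dies at its starting point.
Equivalently, $n\Gamma$ is the mean number of trees in a random rooted spanning
forest of $V$, with weight $P_{ij}$ per edge and $1-R$ per root; see \cite{AG} for
these forests.
\end{remark}

\subsection{The boundary of the stability region}

The threshold $R'=1$ also governs the chain at critical load.

\begin{theorem}[Critical load]\label{thm:critical}
Let $\lambda=\mu^*$. The chain is positive recurrent if $R'>1$, and is not positive
recurrent if $R'<1$.
\end{theorem}

For two queues $R'=0$, so the first case needs at least three queues. The idle
probability changes its behaviour earlier, at $R=1$.

\begin{proposition}[Idle probability]\label{prop:idle}
As $\lambda\uparrow\mu^*$,
\[
\frac{1-\lambda/\mu^*}{\pi_\lambda(q_o=0)}\longrightarrow(1-R)^+.
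\]
\end{proposition}

\subsection{Comparison with the mean-field approximations}

In this subsection the rates are the Shannon rates \eqref{eq:shannon}.

\begin{theorem}[Comparison in heavy traffic]\label{thm:compare}
The limits $\Gamma^{\MF k}=\lim_{\lambda\uparrow\mu^*}(\mu^*-\lambda)
D^{\MF k}(\lambda)$ exist, and
\[
\Gamma^{\MF2}\leq(1-R)^+\leq\Gamma<\Gamma^{\MF1}
=1+\frac{\xi g'(\xi)}{g(\xi)}<1.
\]
The second inequality is strict if $R'<1$. Moreover, for all $\lambda<\mu^*$ close
enough to $\mu^*$,
\[
\pi_\lambda(q_o>0)<\rho_1.
\]
\end{theorem}

The last inequality is the upper half of \cite[Conjecture 3.27]{SSB}, restricted to
a neighbourhood of the threshold.

\begin{remark}
The error of Mean-Field 1 can be arbitrarily large. If $R\geq1$, then
$\Gamma\leq1/n$ by Theorem~\ref{thm:delay}, whereas the proof below gives
$\Gamma^{\MF1}\geq\mu^*/g(0)$. On a ring with nearest-neighbour weight $l$, neither
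$R$ nor $\mu^*$ depends on $n\geq3$, and $R>1$ for large $l$.
\end{remark}

\begin{corollary}[Replica systems]\label{cor:replica}
Let $\Gamma_K$ be the constant of Theorem~\ref{thm:delay} for the $K$-replica
system. Then $\Gamma_K<\Gamma^{\MF1}$ for every $K$, and
$\Gamma_K\to\Gamma^{\MF1}$ as $K\to\infty$.
\end{corollary}

For equal weights, which include the rings of two and three links, the comparison
of delays holds at every load.

\begin{theorem}[Equal weights]\label{thm:equal}
Suppose that $l_{ij}$ takes the same value for all $i\neq j$, and let
$\kappa_S=(1+S/2)\ln(1+S)/S$. For every $0<\lambda<\mu^*$,
\[
\frac{1}{g(0)(1-\lambda/\mu^*)}\leq D(\lambda)\leq D^{\MF1}(\lambda)
\leq\frac{\kappa_S}{g(0)(1-\lambda/\mu^*)}.
\]
For $S=1$, we have $\kappa_1=\frac32\ln2<1.04$.
\end{theorem}

\subsection{Numerical values}

The table evaluates the formulas above for a ring of five links, with $S=1$ and
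path loss $(Ar)^{-3}$ at distances $r=1,2$. The first row corresponds to the path
loss $\ell_1$ simulated in \cite{SSB}. Decreasing $A$ brings the links closer
together.
\begin{center}
\begin{tabular}{c|cc|ccc}
$A$ & $R$ & $R'$ & $(1-R)^+$ & $\Gamma$ & $\Gamma^{\MF1}$\\ \hline
$1$   & $0.811$ & $0.642$ & $0.189$ & $0.339$ & $0.393$\\
$3/4$ & $1.161$ & $0.920$ & $0$ & $0.079$ & $0.217$\\
$1/2$ & $1.501$ & $1.191$ & $0$ & $0$ & $0.077$
\end{tabular}
\end{center}
In the first row, the full-buffer delay is asymptotically about three times too
large, and Mean-Field 1 is about $16\%$ too large. In the last row, the network is
positive recurrent at $\lambda=\mu^*$.

\section{Proofs}\label{sec:proofs}

\subsection{Heavy-traffic delay}

We begin with the drift identities. Write $|q|=\sum_iq_i$.

\begin{lemma}\label{lem:drift}
For $\lambda<\mu^*$ and $j\in V$, we have $\E[d_j]=\lambda$ and
\begin{equation}\label{eq:drift}
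\delta m+\E\bigl[q_o(d_j-\mu^*)\bigr]=\lambda\one_{\{j=o\}}.
\end{equation}
Moreover, $\delta m\leq\lambda$ and $\E[|q|;\partial]\leq C$.
\end{lemma}

\begin{proof}
For every polynomial $f$, $\E[\Gen_\lambda f]=0$. The choice $f=q_j$ gives
$\E[d_j]=\lambda$. The choice $f=q_o^2$ then gives $\E[q_o(d_o-\lambda)]=\lambda$.
For $j\neq o$, the choice $f=q_oq_j$ gives
\[
\E[q_o(d_j-\lambda)]+\E[q_j(d_o-\lambda)]=0.
\]
The two terms are equal by symmetry, so both vanish. This proves \eqref{eq:drift}.
Since $q_o(d_o-\mu^*)\geq0$, we also get $\delta m\leq\lambda$.

Let $X_k=\E[q_o;q_k=0]$, so that $X_o=0$. For $j\neq k$,
\[
d_j-\mu^*\geq\mu^*P_{jk}\one_{\{q_k=0\}}-\mu^*(1+P_{jk})\one_{\{q_j=0\}}.
\]
Hence \eqref{eq:drift} gives $P_{jk}X_k\leq1+(1+P_{jk})X_j$. Following paths from
$o$ in the interference graph, we obtain $X_k\leq C$ for every $k$. The last claim
follows by symmetry.
\end{proof}

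We call the chain with $\lambda=\mu^*$ the \emph{critical chain}.

\begin{lemma}\label{lem:dichotomy}
Exactly one of the following holds as $\lambda\uparrow\mu^*$.
\begin{enumerate}[label=(\roman*)]
\item The critical chain is not positive recurrent, and $u\to0$.
\item The critical chain is positive recurrent, its stationary law $\pi_*$
satisfies $\pi_*(|q|;\partial)<\infty$, and $\delta m\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $u\geq\varepsilon>0$ along a sequence $\lambda\uparrow\mu^*$. By
Lemma~\ref{lem:drift} and Markov's inequality,
$\Prob(|q|\leq2C/\varepsilon)\geq\varepsilon/2$ along this sequence. A pointwise
subsequential limit of $\pi_\lambda$ is therefore a non-zero finite measure. It
solves the balance equations of the critical chain, each of which has finitely many
terms. The rates are bounded, so the critical chain is positive recurrent. Fatou's
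lemma gives $\pi_*(|q|;\partial)<\infty$.

Conversely, suppose that the critical chain is positive recurrent. By monotonicity,
$\pi_*$ dominates $\pi_\lambda$. Thus $u\geq\pi_*(q_o=0)>0$, and the first paragraph
applies. For every $L$,
\[
m\leq L+\E[q_o^2]^{1/2}\,\pi_*(q_o>L)^{1/2}.
\]
Domination by the $M/M/1$ queue gives $\delta^2\E[q_o^2]\leq2(\mu^*)^2$. Letting
$\delta\to0$ and then $L\to\infty$ yields $\delta m\to0$.
\end{proof}

To take limits in \eqref{eq:drift}, we allow infinite queues. Let
\[
\Omega=(\N\cup\{\infty\})^V\setminus\{(\infty,\dots,\infty)\},\qquad
K_L=\{q\in\Omega:\min\nolimits_iq_i\leq L\}.
\]
In the product topology, the sets $K_L$ are compact and open, and they exhaust
$\Omega$. The sets $\partial=K_0$ and $\partial_2$ are also compact and open. Each
function $d_j-\mu^*$ is continuous on $\Omega$ and vanishes off $\partial$.

For non-empty $B\subset V$, we identify $\N^B$ with the states whose finite
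coordinates are exactly those in $B$. On $\N^B$ we put $|q|=\sum_{i\in B}q_i$. With
the convention $\infty\pm1=\infty$, formula \eqref{eq:gen} defines an irreducible
chain on each $\N^B$, in which the queues outside $B$ are always busy. We write
$\Gen=\Gen_{\mu^*}$. If $f$ is defined at the neighbours of $q\in\N^B$ in
$\mathbb Z^B$, then
\begin{equation}\label{eq:split}
\Gen f(q)=\mu^*\Delta_1f(q)
+\sum_{k\in B}\bigl(\mu^*-d_k(q)\bigr)\bigl(f(q)-f(q-e_k)\bigr),
\end{equation}
where $\Delta_1f(q)=\sum_{k\in B}(f(q+e_k)-2f(q)+f(q-e_k))$. The last sum in
\eqref{eq:split} vanishes off $\partial$.

A measure $\nu$ on $\N^B$ is \emph{$\lambda$-invariant} if it is finite on points
and solves the balance equations of $\Gen_\lambda$. Its total mass may be infinite.
For $0<\lambda\leq\mu^*$, such a measure is either zero or positive everywhere, and
\begin{align}
\nu(q)&\leq C\,\nu(q-e_i)&&\text{if $i\in B$ and $q_i>0$},\label{eq:shift}\\
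\nu(\Gen_\lambda f)&=0&&\text{if $f\in L^1(\nu)$}.\label{eq:L1}
\end{align}
Indeed, \eqref{eq:shift} follows from the balance equation at $q-e_i$ and from
$d_i(q)\geq\mu^*$. Equation \eqref{eq:L1} follows from Fubini's theorem, since the
rates are bounded.

\begin{definition}
Let $|B|\geq2$. A \emph{corner measure} on $B$ is a non-zero $\mu^*$-invariant
measure $\nu$ on $\N^B$ with $\nu(\partial)<\infty$.
\end{definition}

The next lemma shows how corner measures arise. For a function $W$ on $\N^B$, let
$|\nabla W|(q)$ be the maximum of $|W(q')-W(q)|$ over the neighbours $q'$ of $q$ in
$\N^B$.

\begin{lemma}[Weighted limits]\label{lem:limit}
Let $\lambda_r\leq\mu^*$ tend to $\mu^*$, let $\nu_r$ be $\lambda_r$-invariant on
$\N^B$, and let $W_r:\N^B\to[0,\infty)$. Suppose that, for every $L$,
\[
\sup_r\nu_r(W_r;K_L)<\infty,\qquad \nu_r(|\nabla W_r|;K_L)\longrightarrow0.
\]
Then a subsequence of the measures $W_r\nu_r$ converges vaguely on $\Omega$ to a
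measure $\nu=\sum_{\emptyset\neq A\subset B}\nu^A$, where $\nu^A$ is the
restriction of $\nu$ to $\N^A$. If $|A|\geq2$, then $\nu^A$ is zero or a corner
measure.
\end{lemma}

\begin{proof}
The first hypothesis gives a vaguely convergent subsequence, whose limit is finite
on each $K_L$. It remains to prove that $\nu^A$ is $\mu^*$-invariant.

Fix $z\in\N^A$, and let $f_L$ be the indicator of the compact open set
\[
\{q\in\Omega:\ q_i=z_i\text{ for }i\in A,\quad q_k>L\text{ for }k\notin A\}.
\]
Put $K=K_{|z|+1}$. The function $\Gen f_L$ is continuous, and
\begin{gather*}
|\Gen f_L|\leq C\one_K,\qquad
|\Gen f_L-\Gen_{\lambda_r}f_L|\leq n(\mu^*-\lambda_r)\one_K,\\
|\Gen_{\lambda_r}(W_rf_L)-W_r\Gen_{\lambda_r}f_L|\leq C|\nabla W_r|\one_K.
\end{gather*}
By \eqref{eq:L1}, $\nu_r(\Gen_{\lambda_r}(W_rf_L))=0$. Letting $r\to\infty$ gives
$\nu(\Gen f_L)=0$. As $L\to\infty$, $f_L$ converges pointwise on $\Omega$ to
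$\one_{\{z\}}$. Dominated convergence gives $\nu(\Gen\one_{\{z\}})=0$, which is the
balance equation for $\nu^A$ at $z$.
\end{proof}

We need two properties of corner measures. The first gives the sign of their
contribution to \eqref{eq:drift}.

\begin{lemma}\label{lem:sign}
Let $\nu$ be a corner measure on $B$. For $j\in B$,
\[
\sup_{k\in\N}\nu(q_j=k)\leq\nu(\partial)\qquad\text{and}\qquad\nu(d_j-\mu^*)=0.
\]
For $j\notin B$, $\nu(d_j-\mu^*)\geq0$.
\end{lemma}

\begin{proof}
If $j\notin B$, then $d_j\geq\mu^*$ on $\N^B$. Now let $j\in B$. By
\eqref{eq:shift}, $\nu(q_j=k)\leq C^k\nu(\partial)<\infty$. Applying \eqref{eq:L1}
to $\one_{\{q_j\leq k\}}$ gives
\[
\mu^*\nu(q_j=k)=\nu(d_j;q_j=k+1)\geq\mu^*\nu(q_j=k+1).
\]
This proves the first claim.

Choose $i\in B\setminus\{j\}$. For $H\geq2$, set
\[
f_H(q)=-\operatorname{Re}\frac{H^3}{2\,(H+q_j+\sqrt{-1}\,q_i)^2}.
\]
This function is harmonic on $\{q_j>-H\}\subset\mathbb R^B$. Within distance one of
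$q\in\N^B$, its derivatives of order $s\leq4$ are bounded by
$CH^3(H+q_j)^{-2-s}$. By the first claim, $f_H\in L^1(\nu)$, so $\nu(\Gen f_H)=0$.
Taylor's formula and harmonicity give
\[
\nu(|\Delta_1f_H|)\leq C\nu(\partial)\sum_{k\geq0}\frac{H^3}{(H+k)^6}
\xrightarrow[H\to\infty]{}0.
\]
The differences $f_H(q)-f_H(q-e_k)$ are uniformly bounded, and converge to
$\one_{\{k=j\}}$ as $H\to\infty$. Since $\nu(\partial)<\infty$, dominated
convergence in \eqref{eq:split} gives $\nu(\mu^*-d_j)=0$.
\end{proof}

The second property is that weakly coupled subnetworks have no corner measure. It
is proved in the appendix, together with a related statement about the whole
network.

\begin{lemma}\label{lem:liouville}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $P_B$ has spectral radius less than one, there is no corner measure on
$B$.
\item If $R'<1$, there is no $\mu^*$-invariant probability measure $\nu$ on $\N^V$
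with $\nu(|q|;\partial)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
In case (ii) of Lemma~\ref{lem:dichotomy}, we have $\delta D\to0$, and $R'\geq1$ by
Lemma~\ref{lem:liouville}(b). The theorem holds in this case, so we assume that
$u\to0$.

Take a sequence $\lambda\uparrow\mu^*$ along which $\delta D=\delta m/\lambda$
converges to some $\gamma\in[0,1]$. It suffices to identify $\gamma$. By
\eqref{eq:shift} and Lemma~\ref{lem:drift},
\[
\Prob(K_L)\leq C_Lu\longrightarrow0,\qquad
\E[q_o;K_L]\leq L+C_L\sum_{j\neq o}\E[q_o;q_j=0]\leq C_L'.
\]
Thus Lemma~\ref{lem:limit} applies to $\pi_\lambda$ with the weight $W=q_o$. Let
$\nu$ be a subsequential limit of $q_o\pi_\lambda$. Since $\Prob(K_L)\to0$ for every
$L$, we have $\nu^V=0$. Define
\[
x_k=\nu^{\{k\}}(q_k=0),\qquad
y_j=\frac1{\mu^*}\sum_{|A|\geq2}\nu^A(d_j-\mu^*).
\]
Then $x\geq0$ and $x_o=0$. By Lemma~\ref{lem:sign}, $y\geq0$. On $\N^{\{k\}}$,
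\begin{equation}\label{eq:face}
d_j-\mu^*=\mu^*(P-\Id)_{jk}\one_{\{q_k=0\}}.
\end{equation}
Passing to the limit in \eqref{eq:drift} therefore gives
\begin{equation}\label{eq:linear}
\gamma\one+(P-\Id)x+y=e_o.
\end{equation}
Let $x'$ and $y'$ be the restrictions of $x$ and $y$ to $V\setminus\{o\}$.

\emph{The case $R'\geq1$.} Let $v\neq0$ be a non-negative eigenvector of $P'$ for
the eigenvalue $R'$. Since $x_o=0$, the coordinates $j\neq o$ of \eqref{eq:linear}
give
\begin{equation}\label{eq:perron}
\gamma\,v^\top\one+(R'-1)\,v^\top x'+v^\top y'=0.
\end{equation}
All three terms are non-negative. Hence $\gamma=0$.

\emph{The case $R'<1$.} For every proper subset $A$ of $V$, the spectral radius of
$P_A$ is at most $R'$. By Lemma~\ref{lem:liouville}(a), $y=0$. The coordinates
$j\neq o$ of \eqref{eq:linear} give $x'=\gamma(\Id-P')^{-1}\one$, and the coordinate
$o$ gives
\begin{equation}\label{eq:foster}
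\gamma+\sum_{j\neq o}P_{oj}x_j=1.
\end{equation}
So $\gamma$ equals the second expression in \eqref{eq:Gamma}, which lies in
$(0,1)$.

For the first expression, note that $\Id-P$ is positive definite on $\one^\perp$,
because $\theta_2\leq R'<1$. Let $F$ be its inverse on $\one^\perp$, extended by
$F\one=0$. By symmetry, $F$ has a constant diagonal. Applying $F$ to
$(\Id-P)x=\gamma\one-e_o$ shows that $x+Fe_o$ is a constant vector. As $x_o=0$,
\begin{equation}\label{eq:resistance}
x_j=F_{oo}-F_{oj}.
\end{equation}
Hence $\one^\top x=nF_{oo}=\tr F=\sum_{k\geq2}(1-\theta_k)^{-1}$. Summing the
coordinates of \eqref{eq:linear} gives $n\gamma=1+(1-R)\one^\top x$, as required.
\end{proof}

\subsection{The boundary of the stability region}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For $R'<1$, the claim follows from Lemmas~\ref{lem:dichotomy}
and~\ref{lem:liouville}(b).

Let $R'>1$, so that $n\geq3$, and suppose that the critical chain is not positive
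recurrent. Then $u\to0$. We work along the subsequence of the previous proof. By
\eqref{eq:perron}, $x_j=0$ for some $j\neq o$.

Let $b(q)$ be the second smallest coordinate of $q$, counted with multiplicity. Let
$E_L$ be the compact open set on which $q_j=0$ and all other coordinates exceed
$L$. On $E_L$ we have $b\leq q_o$. By symmetry,
\[
\E[b;\partial]\leq L\,\Prob(\partial)+n\,\E[q_o;E_L].
\]
The right-hand side converges to $n\,\nu(E_L)$, which decreases to $nx_j=0$ as
$L\to\infty$. Hence
\begin{equation}\label{eq:bzero}
\E[b;\partial]\longrightarrow0.
\end{equation}

Let $\tau(q)$ be the mean time to reach $\partial$ from $q$. Until this time, the
coordinates are independent walks that step up at rate $\lambda$ and down at rate
$\mu^*$. In particular $\tau\leq q_o/\delta$, so $\tau$ is integrable. We have
$\Gen_\lambda\tau=-1$ off $\partial$ and $\Gen_\lambda\tau=0$ on $\partial_2$. If
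queue $i$ alone is empty, then $\Gen_\lambda\tau(q)=\lambda\tau(q+e_i)$.

A walk started at $k$ stays positive until time $t$ with probability at most
$Ck/\sqrt t$. This follows from comparison with the symmetric walk and from the
reflection principle. We apply it to queue $i$, to a queue of length $b(q)$, and to
a third queue:
\[
\tau(q+e_i)\leq C\int_0^\infty\frac1{\sqrt t}
\min\Bigl(1,\frac{b(q)|q|}{t}\Bigr)dt\leq C\sqrt{b(q)|q|}.
\]
Now $\E[\Gen_\lambda\tau]=0$, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:drift} give
\[
1-\Prob(\partial)\leq C\,\E\bigl[\sqrt{b|q|};\partial\bigr]
\leq C\,\E[b;\partial]^{1/2}.
\]
The left-hand side tends to one, which contradicts \eqref{eq:bzero}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:idle}]
We have $\delta=\E[\mu^*-d_o]\leq\mu^*u$. Take a sequence along which
$\delta/(\mu^*u)$ converges to some $\beta\in[0,1]$. By \eqref{eq:shift},
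Lemma~\ref{lem:limit} applies to $\pi_\lambda$ with the constant weight $1/u$. Let
$\nu$ be a subsequential limit. Then $\nu(q_o=0)=1$, and by symmetry
$z=\nu^{\{k\}}(q_k=0)$ does not depend on $k$. By \eqref{eq:face},
\[
\beta+(R-1)z+\frac1{\mu^*}\sum_{|A|\geq2}\nu^A(d_o-\mu^*)=0.
\]
If $R\geq1$, all terms are non-negative by Lemma~\ref{lem:sign}, so $\beta=0$. If
$R<1$, Lemma~\ref{lem:liouville}(a) gives $\nu^A=0$ whenever $|A|\geq2$. Then $z=1$
and $\beta=1-R$.
\end{proof}

\subsection{Comparison with the mean-field approximations}

Let $h=1/g$. For Shannon rates,
\begin{equation}\label{eq:logmean}
h(t)=\frac{\ln2}{S}\,\Lambda(t),\qquad
\Lambda(t)=\int_0^1(1+t)^{1-s}(1+t+S)^s\,ds.
\end{equation}
For $0<s<1$, the integrand is strictly increasing and strictly concave in $t$. The
same is therefore true of $h$. In particular,
\begin{equation}\label{eq:intercept}
h(t)-th'(t)\geq h(0)>0.
\end{equation}

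\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Since $\varphi_k(1)=\mu^*$,
\[
\delta D^{\MF k}=\frac{\rho_k}{\lambda}\cdot
\frac{\varphi_k(1)-\varphi_k(\rho_k)}{1-\rho_k}.
\]
The smallest root $\rho_k$ increases with $\lambda$. So $\Gamma^{\MF k}$ exists. It
equals $\varphi_k'(1)/\mu^*$ if $\rho_k\to1$, and $0$ otherwise.

A direct differentiation gives $\varphi_2'(1)=\mu^*(1-R)$. Hence
$\Gamma^{\MF2}\leq(1-R)^+$. By \eqref{eq:intercept}, the function
$\varphi_1(\rho)=\rho/h(\xi\rho)$ is strictly increasing. Hence $\rho_1\to1$, and
\[
\Gamma^{\MF1}=1-\frac{\xi h'(\xi)}{h(\xi)}=1+\frac{\xi g'(\xi)}{g(\xi)}
\in\Bigl[\frac{\mu^*}{g(0)},1\Bigr).
\]

If $R<1$, then $\Gamma=(1-R)\sum_{k\geq0}(P^k)_{oo}>1-R$. If $R\geq1$, then
$(1-R)^+=0\leq\Gamma$, with strict inequality when $R'<1$.

We next show that $\Gamma<\Gamma^{\MF1}$. This is clear if $R'\geq1$, so let $R'<1$.
For $j\neq o$, the vector $v=e_o-e_j$ lies in $\one^\perp$. By
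\eqref{eq:resistance} and the Cauchy--Schwarz inequality,
\[
4=(v^\top v)^2\leq(v^\top Fv)\bigl(v^\top(\Id-P)v\bigr)=2x_j\cdot2(1+P_{oj}).
\]
Substituting in \eqref{eq:foster} and using the strict concavity of $h$, we obtain
\[
\Gamma\leq1-\sum_{j}\frac{P_{oj}}{1+P_{oj}}
=1-\sum_j\frac{h(\xi)-h(\xi-l_{oj})}{h(\xi)}
<1-\frac{\xi h'(\xi)}{h(\xi)}.
\]

Finally, $\delta/(1-\rho_1)\to\mu^*\Gamma^{\MF1}$, whereas
$\delta/u\to\mu^*(1-R)^+$ by Proposition~\ref{prop:idle}. The first limit is
strictly larger. So $u>1-\rho_1$ for $\lambda$ close to $\mu^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:replica}]
The constant $\Gamma^{\MF1}$ depends only on $g$ and $\xi$. The inequality is thus
Theorem~\ref{thm:compare} applied to the replica system.

The gain matrix of that system is $P^{(K)}\otimes(K^{-1}\one\one^\top)$, where
\[
P^{(K)}_{ij}=K\Bigl(\frac{g(\xi-l_{ij}/K)}{g(\xi)}-1\Bigr)
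\xrightarrow[K\to\infty]{}\frac{l_{ij}h'(\xi)}{h(\xi)}.
\]
Its eigenvalues are those of $P^{(K)}$, together with $n(K-1)$ zeros. Its row sum
$R_K$ tends to $1-\Gamma^{\MF1}<1$. For large $K$, formula \eqref{eq:Gamma} gives
\[
\Gamma_K=(1-R_K)\Bigl(1-\frac1K+\frac{\tr(\Id-P^{(K)})^{-1}}{nK}\Bigr),
\]
which converges to $\Gamma^{\MF1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
With equal weights, all busy queues have the same rate. Thus
$d_oI_o=\sum_jl_{oj}d_j$ on $\{q_o>0\}$. By \eqref{eq:drift} and the definition of
$d_o$,
\[
\E[q_od_o]=\lambda(m+1),\qquad\E[q_od_oI_o]=\lambda\xi m,\qquad
\E[q_od_oh(I_o)]=m.
\]
Let $\rho=m/(m+1)$. Under the probability measure proportional to
$q_od_o\pi_\lambda$, the variable $I_o\in[0,\xi]$ has mean $\xi\rho$, and $h(I_o)$
has mean $\rho/\lambda$. The concavity of $h$ gives
\begin{equation}\label{eq:jensen}
(1-\rho)h(0)+\rho h(\xi)\leq\frac\rho\lambda\leq h(\xi\rho).
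\end{equation}
Since $D=\rho/(\lambda(1-\rho))$, the left inequality reads
$D\geq h(0)/(1-\lambda/\mu^*)$. The right inequality reads
$\varphi_1(\rho)\leq\lambda$. It gives $\rho\leq\rho_1$, and hence
$D\leq D^{\MF1}$.

Let $c_0=h(\xi)-\xi h'(\xi)$. Bounding $h$ by its tangent at $\xi$ gives
\[
\rho_1/\lambda=h(\xi\rho_1)\leq(1-\rho_1)c_0+\rho_1h(\xi),
\]
that is, $D^{\MF1}\leq c_0/(1-\lambda/\mu^*)$. By \eqref{eq:logmean} and the
weighted arithmetic--geometric mean inequality, $1+t\leq\Lambda(t)\leq1+t+S/2$. As
$\Lambda$ is concave on $[0,\infty)$, the lower bound forces $\Lambda'\geq1$. Hence
$\Lambda(\xi)-\xi\Lambda'(\xi)\leq1+S/2$. Since $\Lambda(0)=S/\ln(1+S)$, we conclude
that $c_0\leq\kappa_Sh(0)$.
\end{proof}

\section{Extensions, variants, and open problems}\label{sec:open}

\subsection{A solvable variant}

At low signal-to-noise ratio, the Shannon rate is asymptotically proportional to
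$g(x)=1/(1+x)$. For this rate function $h$ is affine. With a common weight $l$, both
inequalities in \eqref{eq:jensen} become equalities, and
\[
D(\lambda)=D^{\MF1}(\lambda)=\frac1{1-\lambda(1+\xi)}
\qquad\text{for all }0<\lambda<\mu^*.
\]
This gives an independent check of Theorem~\ref{thm:delay}. Here
$P_{ij}=l/(1+(n-2)l)$ for $i\neq j$, so $R'<1$, and \eqref{eq:Gamma} gives
$\Gamma=1/(1+\xi)$. The two formulas agree, including when $l>1$ and hence $R>1$.

\subsection{Open problems}

\begin{itemize}
\item For $R'\geq1$, we prove only that $D(\lambda)=o(1/(\mu^*-\lambda))$. What is
the exact order, and when is the delay bounded?
\item Is the critical chain positive recurrent when $R'=1$?
\item For Shannon rates and unequal weights, does $D\leq D^{\MF1}$ hold at every
load?
\item The lower half of \cite[Conjecture 3.27]{SSB}, and its upper half away from
the threshold, are not settled here.
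\end{itemize}

\appendix
\section{Appendix}

Both parts of Lemma~\ref{lem:liouville} follow from the next statement. Its proof
shows that the measure would have moments of all orders, which is impossible for a
walk with no drift in the interior. Write $\jq=1+|q|$, and let $\|\cdot\|$ be the
Euclidean norm.

\begin{lemma}\label{lem:bootstrap}
Let $|B|\geq2$, and suppose that no proper subset of $B$ has a corner measure. Let
$a\in(0,2]$, and let $M$ be a symmetric $B\times B$ matrix with positive entries.
Assume that
\begin{enumerate}[label=(\roman*)]
\item the off-diagonal entries of $M(\Id-P_B)$ are positive;
\item $(2-a)\|Mz\|^2<(\tr M)\,z^\top Mz$ for all non-zero $z\in[0,\infty)^B$.
\end{enumerate}
If $\nu$ is $\mu^*$-invariant on $\N^B$ and
\begin{equation}\label{eq:integrable}
\nu(\jq^{a-2})+\nu(\jq^{a-1};\partial)<\infty,
\end{equation}
then $\nu=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a test function.} Let $U(z)=(z^\top Mz)^{a/2}$. This function is
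smooth, positive and homogeneous of degree $a$ on an open cone that contains
$[0,\infty)^B\setminus\{0\}$. There,
\[
\nabla U=a(z^\top Mz)^{a/2-1}Mz,\qquad
\Delta U=a(z^\top Mz)^{a/2-1}\Bigl(\tr M-(2-a)\frac{\|Mz\|^2}{z^\top Mz}\Bigr).
\]
We apply Taylor's formula in \eqref{eq:split} for large $|q|$. Off $\partial$,
assumption (ii) gives
\[
\Gen U(q)=\mu^*\Delta U(q)+O(|q|^{a-4})\geq c|q|^{a-2}.
\]
If queue $j$ alone is empty, then \eqref{eq:face}, $q_j=0$ and assumption (i) give
\[
\Gen U(q)=a\mu^*(q^\top Mq)^{a/2-1}\,q^\top M(\Id-P_B)e_j+O(|q|^{a-2})
\geq c|q|^{a-1}.
\]
On $\partial_2$, we have $\Gen U=O(|q|^{a-1})$. Thus, outside a finite set,
\begin{equation}\label{eq:LU}
\Gen U\geq c\jq^{a-2}+c\jq^{a-1}\one_\partial-C\jq^{a-1}\one_{\partial_2}.
\end{equation}

\emph{Step 2: a weighted inequality.} Fix $s\geq1$. For $T\geq1$, let
\[
\Phi_T(t)=\int_0^t(1+w\wedge T)^s\,dw,\qquad
W_T=\Phi_T'(U)\jq^{a-1},\qquad Z_T=\nu(W_T;\partial).
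\]
By \eqref{eq:integrable}, $Z_T$ is finite. It is non-decreasing in $T$.

We claim that $\nu(\Gen\Phi_T(U))=0$. Let $\chi$ be a smooth compactly supported
function on $\mathbb R^B$ that equals one near the origin. The function
$f_H(q)=\Phi_T(U(q))\chi(q/H)$ has finite support in $\N^B$, so $\nu(\Gen f_H)=0$.
For large $|q|$, $\Phi_T(U)$ is an affine function of $U$. The derivatives of $f_H$
of order $k=1,2$ near $q$ are then $O(|q|^{a-k})$, uniformly in $H\geq1$. By
\eqref{eq:split},
\[
|\Gen f_H|\leq C_{s,T}\bigl(\jq^{a-2}+\jq^{a-1}\one_\partial\bigr).
\]
The claim follows from \eqref{eq:integrable} and dominated convergence as
$H\to\infty$.

Since $\Phi_T$ is convex, $\Gen\Phi_T(U)\geq\Phi_T'(U)\Gen U$. Together with
\eqref{eq:LU}, this gives
\begin{equation}\label{eq:weighted}
c\,\nu\bigl(W_T/\jq\bigr)+cZ_T\leq C\,\nu(W_T;\partial_2)+C_{s,\nu}.
\end{equation}
The last constant accounts for the finite exceptional set. None of the constants in
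\eqref{eq:weighted} depends on $T$.

\emph{Step 3: $Z_T$ is bounded.} Suppose that $Z_T\to\infty$. Between $q$ and a
neighbour, $\log(1+U)$ changes by at most $C/\jq$. Truncating $U$ at $T$ does not
increase this change. Hence $|\nabla W_T|\leq C_sW_T/\jq$, uniformly in $T$.
Together with \eqref{eq:shift}, this gives $\nu(W_T;K_L)\leq C_{s,L}Z_T$.

On a finite set, $W_T$ is bounded uniformly in $T$. So for every $H$,
\[
\limsup_{T\to\infty}\frac{\nu(|\nabla W_T|;K_L)}{Z_T}
\leq\frac{C_sC_{s,L}}{H}
+\limsup_{T\to\infty}\frac{C_s\,\nu(W_T;|q|\leq H)}{Z_T}
=\frac{C_sC_{s,L}}{H}.
\]
Thus Lemma~\ref{lem:limit} applies to the fixed measure $\nu$ with the weights
$W_T/Z_T$. Let $\bar\nu$ be a subsequential limit.

We have $\bar\nu^B=0$, because $W_T(q)/Z_T\to0$ for each $q$. By hypothesis,
$\bar\nu^A=0$ for every proper subset $A$ of $B$ with $|A|\geq2$. Hence
$\bar\nu(\partial_2)=0$. As $\partial_2$ is compact and open,
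$\nu(W_T;\partial_2)/Z_T\to0$ along the subsequence. This contradicts
\eqref{eq:weighted}.

\emph{Step 4: conclusion.} Since $\nu(W_T;\partial_2)\leq Z_T$, the right-hand side
of \eqref{eq:weighted} is bounded in $T$. Monotone convergence gives
$\nu((1+U)^s\jq^{a-2})<\infty$. Now $s$ is arbitrary and $U\geq c|q|^a$, so $\nu$
has moments of all orders.

We may therefore apply \eqref{eq:L1} to $f(q)=\prod_{i\in B}q_i$. We have
$\Gen f=0$ off $\partial$ and on $\partial_2$, while $\Gen f>0$ when exactly one
queue is empty. So $\nu$ vanishes at the latter states. An invariant measure that
vanishes at one state is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:liouville}]
(a) We use induction on $|B|\geq2$. Passing to a principal submatrix does not
increase the spectral radius. So we may assume that no proper subset of $B$ has a
corner measure; for $|B|=2$ this holds by definition.

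The matrix $G=(\Id-P_B)^{-1}=\sum_{k\geq0}P_B^k$ is positive definite and has
non-negative entries. Put
\[
w=G\one,\qquad M=G+ww^\top.
\]
Then $M$ is positive definite with positive entries, and
$M(\Id-P_B)=\Id+w\one^\top$. This gives (i). Let $\sigma$ be the largest eigenvalue
of $M$. Then $\|Mz\|^2\leq\sigma z^\top Mz$, and $\sigma<\tr M$ because $|B|\geq2$.
So (ii) holds for some $a\in(0,1)$ close to one.

If $\nu$ were a corner measure on $B$, Lemma~\ref{lem:sign} would give
\[
\nu(\jq^{a-2})\leq\nu(\partial)\sum_{k\geq0}(1+k)^{a-2}<\infty,\qquad
\nu(\jq^{a-1};\partial)\leq\nu(\partial)<\infty.
\]
By Lemma~\ref{lem:bootstrap}, $\nu=0$, which is a contradiction.

(b) By (a), no proper subset of $V$ has a corner measure. Define the matrix $M$ row
by row, setting $M_{ii}=1$ and
\[
(M_{ij})_{j\neq i}=(\Id-P_{V\setminus\{i\}})^{-1}\,(1+P_{ij})_{j\neq i}.
\]
Since $R'<1$, the inverse exists and all entries of $M$ are positive. The
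construction commutes with every permutation that preserves the weights. One such
permutation exchanges $i$ and $j$, so $M_{ij}=M_{ji}$.

By construction, the off-diagonal entries of $M(\Id-P)$ equal one, which gives (i).
For $a=2$, assumption (ii) is immediate, and \eqref{eq:integrable} holds for every
probability measure with $\nu(|q|;\partial)<\infty$. By Lemma~\ref{lem:bootstrap},
no such measure is $\mu^*$-invariant.
\end{proof}

\end{document}
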